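# A Short Proof of the Threshold for Cooperative Behavior in Multi-agent Q-learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Waltman and Kaymak determined exactly when two memoryless Q-learning agents with learning rate 1 and vanishing Boltzmann exploration learn to cooperate in an iterated prisoner's dilemma. This paper gives a short and elementary proof of their theorem, including the boundary case. The proof rests on the fact that a stationary process enters a set as often as it leaves it. Applied to two sets, this fact gives matching bounds on the probability of cooperation. No spanning trees, hitting times, or estimates of individual rare states are needed. The argument also yields an explicit error bound and covers ε-greedy exploration.**

## I. Introduction

A Q-learning agent [1] keeps an estimate of the value of each of its actions and usually plays the action with the highest estimate. When two such agents meet in a repeated game, each changes what the other observes, and together they may settle on behavior that is not a Nash equilibrium.

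This paper is about the iterated prisoner's dilemma. In every period two agents each choose to cooperate ($C$) or to defect ($D$). They are paid according to Table I, where

$$u<v<w<z. \tag{1}$$

The customary further condition $2v<z+u<2w$ will not be needed.

TABLE I

Payoffs to Agent 1 (Rows) and Agent 2 (Columns)

| | $C$ | $D$ |
|---|---|---|
| $C$ | $w,w$ | $u,z$ |
| $D$ | $z,u$ | $v,v$ |

In [2] Waltman and Kaymak consider memoryless agents with learning rate 1 and vanishing Boltzmann exploration. Their main theorem says that play converges to mutual cooperation exactly when $w-v>2(v-u)$, and to mutual defection exactly when $w-v<2(v-u)$. They prove it by analyzing the balance equations of a sixteen-state Markov chain. They also remark that the stochastic stability techniques of [3], [4] would give another proof.

Later work has widened the model. In [5] the same authors study Cournot competition. In [6] Dolgopolov uses stochastic stability to treat the prisoner's dilemma with general learning rates, and this is the closest later work. Stochastic stability is also used in [7], for Bertrand-style games with ε-greedy exploration, and in [8], for agents that remember one period.

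Our purpose is to prove the theorem of [2] with less than either approach requires. The tool is the classical balance of probability flow across a cut (e.g. [9]). The theorem, its boundary value $1/3$, and the use of a balance equation at the cooperative state are due to [2]. Starting from the dynamics without exploration is standard practice [3], [4]. What we add is a second cut, around the states in which both agents value cooperation at $u$. With two cuts, incoming flows only have to be bounded from below, and for that it suffices to exhibit a path.

Section II describes the learning rule. Section III contains the theorems and their proofs. Section IV compares the argument with earlier ones, and Section V closes with a discussion.

## II. Q-learning

Agent $k\in\{1,2\}$ holds an estimated Q value $c_k$ for cooperating and an estimated Q value $d_k$ for defecting. Their initial values are arbitrary real numbers. In period $t=0,1,\ldots$ the agent plays an action $a_{kt}$ and receives a payoff $r$. In single-state Q-learning with learning rate $\alpha$, the estimate $\hat Q$ of the action just played becomes $(1-\alpha)\hat Q+\alpha r$. The other estimate is left alone.

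Given the current estimates, the agents choose independently. Under the Boltzmann strategy with temperature $T>0$, agent $k$ cooperates with probability

$$\frac{1}{1+e^{(d_k-c_k)/T}}. \tag{2}$$

An action with the highest estimate is called *greedy*. Under the ε-greedy strategy an agent plays a uniformly random action with probability $\epsilon>0$ and a greedy action otherwise.

## III. Flow Analysis of Cooperative Behavior

We work under the three assumptions of [2].

*Assumption 1:* The agents remember nothing but their estimates, so they use single-state Q-learning.

*Assumption 2:* The learning rate is $\alpha=1$.

*Assumption 3:* The exploration parameter, $T$ or $\epsilon$, is constant during play, and long-run behavior is evaluated as this parameter tends to 0.

By Assumption 2 the action profiles have the following effects:

- $CC$ sets $c_1=c_2=w$.
- $DD$ sets $d_1=d_2=v$.
- $CD$ and $DC$ set the cooperator's $c_k$ to $u$ and the defector's $d_k$ to $z$.

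The notion of convergence is also that of [2]. We write out the order of the limits, which is the one used in equations (26) and (27) of that paper.

*Definition 1:* Play converges to the profile $(\pi_1,\pi_2)$ if

$$\lim_{T\to0^+}\lim_{t\to\infty}\Pr(a_{kt}=\pi_k)=1\qquad\text{for }k=1,2.$$

For the ε-greedy strategy, $\epsilon$ takes the place of $T$.

The only result we quote is the convergence theorem for finite Markov chains (e.g. [10]), on which [2] relies as well. Suppose that some state can be reached from every state and can be followed by itself. Then the states reachable from it form the only closed class, and this class is aperiodic. The theorem says that the distribution of the chain then converges, from any start, to a stationary distribution carried by that class.

The following statement is Theorem 1 of [2] together with its boundary value.

*Theorem 1:* Suppose that Assumptions 1–3 hold and that both agents follow the Boltzmann strategy. Then for $k=1,2$

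$$\lim_{T\to0^+}\lim_{t\to\infty}\Pr(a_{kt}=C)=\begin{cases}1,&\text{if } w-v>2(v-u)\\ 1/3,&\text{if } w-v=2(v-u)\\ 0,&\text{if } w-v<2(v-u).\end{cases} \tag{3}$$

In particular, play converges to $CC$ if and only if $w-v>2(v-u)$, and to $DD$ if and only if $w-v<2(v-u)$.

*Proof:* Let $X_t=(c_1,d_1;c_2,d_2)$ list the estimates at the start of period $t$, and put

$$A=(w,v;w,v),\qquad B=(u,v;u,v).$$

Each estimate is either its initial value or a payoff, so $X_t$ is a finite Markov chain. From any state, $CC$ followed by $DD$ leads to $A$, and $CC$ keeps the chain there. Hence the distribution of $X_t$ converges to a stationary distribution $\mu$, carried by the set $S$ of states with $c_1,c_2\in\{u,w\}$ and $d_1,d_2\in\{v,z\}$. The inner limit in (3) therefore exists. It equals the probability $f_k$ that agent $k$ cooperates when the chain is started from $\mu$, as we assume from now on.

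In $S$ there are no ties, and by (1) cooperation is greedy for agent $k$ exactly when $(c_k,d_k)=(w,v)$. Let $\eta$ be the maximum over $S$ of the probability that at least one agent plays a non-greedy action. By (2), $\eta\to0$ as $T\to0^+$.

*Step 1: Almost all mass lies on $A$ and $B$.* Greedy play fixes $A$ and $B$. We claim that it reaches one of them within five periods from any state in $S$. Otherwise it visits six successive states other than $A$ and $B$. Consider their six greedy profiles. None is $CC$, which is greedy only in $A$, so no $c_k$ is raised. Each $CD$ or $DC$ lowers some $c_k$ from $w$ to $u$, so there are at most two of these. Hence two successive profiles are $DD$. The state between them has $d_1=d_2=v$ because of the first, and then $c_1=c_2=u$ because the second is greedy. This state is $B$, a contradiction. By stationarity the claim gives

$$\mu(A)+\mu(B)=\Pr(X_5\in\{A,B\})\ge 1-5\eta. \tag{4}$$

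*Step 2: Two cuts.* For any set $U$ of states, the flow into $U$ equals the flow out of $U$:

$$\Pr(X_t\notin U,\ X_{t+1}\in U)=\Pr(X_t\in U,\ X_{t+1}\notin U). \tag{5}$$

Indeed, both sides equal $\mu(U)-\Pr(X_t\in U,\ X_{t+1}\in U)$.

Let $p$ be the probability that a given agent defects in $A$, and $q$ the probability that it cooperates in $B$. Put $\lambda=2p(1-p)$ and $\kappa=q^2$.

First take $U=\{A\}$. The chain leaves $A$ exactly when $CD$ or $DC$ is played, which has probability $\lambda$. One way to enter $A$ is to play $CC$ in $B$, which has probability $\kappa$. So (5) gives

$$\kappa\,\mu(B)\le\lambda\,\mu(A). \tag{6}$$

Next take $U=L$, the set of states in $S$ with $c_1=c_2=u$. Leaving $L$ requires $CC$. In every state of $L$ this has probability at most $\kappa$, by (2) and $d_1,d_2\ge v$. One way to enter $L$ is the last move of the path

$$A\xrightarrow{\ CD\ }(u,v;w,z)\xrightarrow{\ DD\ }(u,v;w,v)\xrightarrow{\ DC\ }(u,z;u,v),$$

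whose second and third moves are greedy. Starting from $A$, this path and its mirror image have total probability at least $\lambda(1-\eta)^2$. So (5) with $t=2$ gives

$$(1-2\eta)\,\lambda\,\mu(A)\le\kappa\,\mu(L)\le\kappa\,(1-\mu(A)). \tag{7}$$

*Step 3: The limit.* Substituting (4) into (6) and rearranging (7), we obtain

$$-5\eta\kappa\le(\kappa+\lambda)\mu(A)-\kappa\le2\eta\lambda.$$

Thus $\mu(A)-\kappa/(\kappa+\lambda)$ lies in $[-5\eta,2\eta]$. State $A$ contributes between $\mu(A)-\eta$ and $\mu(A)$ to $f_k$. State $B$ contributes at most $\eta$, and all other states together at most $5\eta$. Therefore

$$\left|f_k-\frac{\kappa}{\kappa+\lambda}\right|\le8\eta. \tag{8}$$

Finally, (2) gives $p=1/(1+e^{(w-v)/T})$ and $q=1/(1+e^{(v-u)/T})$. As $T\to0^+$ we get

$$\frac{\lambda}{\kappa}=(2+o(1))\exp\left(\frac{2(v-u)-(w-v)}{T}\right).$$

In the three cases of (3) this ratio tends to $0$, $2$, and $\infty$, respectively. Hence (3) follows from (8). ■

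The second theorem of [2] comes from the same estimate.

*Theorem 2:* Suppose that Assumptions 1–3 hold and that both agents follow the ε-greedy strategy. Then play converges to $DD$ for all payoffs satisfying (1).

*Proof:* The derivation of (8) used only two properties of (2). Both actions always have positive probability, and in $L$ each agent cooperates with probability at most $q$. The ε-greedy strategy has both properties, with $p=q=\epsilon/2$ and $\eta\le\epsilon$. So (8) gives $f_k\le\epsilon/(4-\epsilon)+8\epsilon$, which tends to 0. ■

## IV. Comparison with Earlier Proofs

In [2] the flow into the cooperative state is evaluated asymptotically. This flow is itself vanishingly small, so it is not enough to know that the states of brief passage have vanishing mass. Each of three unwanted contributions must be shown to vanish at a sufficient rate. That is done by nested substitutions into the balance equations, written out for one of the three in equations (19)–(23) of [2]. In (6) all such contributions are dropped because they are nonnegative, and the opposite inequality comes from (7). The crude bound (4) is then enough, even when $\eta$ is much larger than $\kappa$ and $\lambda$.

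The stochastic stability method is suggested in [2] and used for a wider model in [6]. We compare with the method as it specializes to $\alpha=1$, and not with the full text of [6]. It has three parts:

1. Find the recurrent classes of greedy play.
2. Find the least exponential cost of moving from $A$ to $B$ and from $B$ to $A$, each by giving a path and a bound on all other paths.
3. Check that the chain is a regular perturbation and apply the selection theorem of [4], whose proof rests on the spanning-tree formula for stationary distributions.

Our Step 1 corresponds to the first part, and our Step 2 uses the same elementary observations as the second. The third part, which contains the general theory, is replaced by the one-line identity (5). The conclusion is also sharper, since exponential costs determine neither the value $1/3$ nor the bound (8).

Two other general tools avoid spanning trees. The radius–coradius theorem of [11] rests on estimates of waiting times. It requires a strict inequality between costs, so it does not decide the boundary case, which both "only if" statements in Theorem 1 need. Proposition 2.1 of [12] expresses $\mu(A)/\mu(B)$ as a ratio of escape probabilities and does retain constant factors. It requires an identity for return times, followed by estimates over excursions of unbounded length. The estimates in Section III involve at most five transitions.

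## V. Discussion

Estimate (8) says that the long-run probability of cooperation is close to that of a two-state chain, which leaves cooperation with probability $\lambda$ and leaves defection with probability $\kappa$. Cooperation ends when one agent explores against a gap of $w-v$. Defection ends when both agents explore at once, each against a gap of $v-u$. This accounts for the factor 2 in the threshold. Either agent can be the one that ends cooperation, which accounts for the odds of one to two on the boundary.

The estimate holds at every positive temperature. By (2) we have $\eta\le2e^{-\Delta/T}$ with $\Delta=\min\{v-u,\ w-v,\ z-w\}$, so the two-state description is accurate to within $16e^{-\Delta/T}$.

Like the theorem it proves, the argument is confined to $\alpha=1$, where a single period overwrites an estimate. We make no claim to simplify the results of [6] for smaller learning rates.
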